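# Random Search Below the Helper's Accuracy Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study zeroth-order nonconvex optimization when an expensive $L$-smooth objective $f$ comes with a cheap helper $h$ whose differences match those of $f$ up to $\delta$. Used alone, a helper stalls at an accuracy floor. We determine how much it is worth below that floor. Let $T_\varepsilon$ be the iteration count of gradient descent and let $d_\delta=\min\{d,\ 1+dL^2\delta^2/\varepsilon^4\}$. We give a random search method that finds an $\varepsilon$-stationary point with $\mathcal O(d_\delta T_\varepsilon)$ comparisons of $f$ and $\mathcal O(d\,d_\delta T_\varepsilon)$ comparisons of $h$. Thus $d_\delta$ replaces the dimension in the number of expensive queries, even when the helper alone would need exponentially many queries. No regularity of $h$ is assumed. In high dimension, both counts are optimal up to absolute constants, for exact evaluations and for two models of stochastic noise. We also prove that the gain disappears if the helper's errors may depend on earlier queries.

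## 1 Introduction

Zeroth-order methods minimize a function $f$ on $\mathbb R^d$ from its values or from comparisons between them. An evaluation may be a physical experiment, a human judgement or a full training run. A cheap substitute is often available: a simulator, a reward model or a shortened run. Without a substitute, reaching $\|\nabla f\|\le\varepsilon$ from an initial gap $F_0$ takes $\mathcal O(dT_\varepsilon)$ exact evaluations, where $T_\varepsilon\asymp LF_0/\varepsilon^2$ [Nesterov and Spokoiny, 2017, Bergou et al., 2020]. This is optimal in high dimension [Xia and Yuan, 2026].

Chayti et al. [2026] model the substitute as a *helper* $h$ whose differences have expected error at most $\delta$. Their two-point method Mi2P, run on $h$, reaches gradient norm $\mathcal O(\sqrt{dL\delta})$. In their tuning experiment the run on $h$ stalls, while the run on $f$ converges at full price. This raises the question we study: when the target accuracy lies below the floor, can the helper still replace most evaluations of $f$?

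There is reason to expect that it cannot. Put $\theta=L\delta/\varepsilon^2$. Over the distance $\varepsilon/L$ on which a gradient of norm $\varepsilon$ is stable, the linear signal along a random direction is only $\varepsilon^2/(L\sqrt d)$. Once $\theta\gg d^{-1/2}$, the helper can erase this signal in all but an exponentially small fraction of directions, and it can be arbitrarily rough in the rest. It then supplies neither a surrogate gradient nor a useful control variate. We show that it nevertheless reduces the number of true evaluations by a factor of order $\theta^2$, all the way up to $\theta\asymp1$.

**Contributions.** Table 1 summarizes the results.

- **Algorithmic.** We introduce *tug-of-war search*. A few true comparisons pull a Gaussian search distribution uphill, and helper comparisons pull it back. The helper's total correction has constant correlation with the gradient.
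- **Fewer true queries.** The method needs $\mathcal O(d_\delta)$ true comparisons per gradient-sized step. A helper whose error is $\gamma\ge1$ times the stand-alone tolerance $\varepsilon^2/(L\sqrt d)$ therefore costs $\mathcal O(\gamma^2)$ true comparisons per step, in every dimension.
- **Matching lower bounds.** Using fewer true queries requires exponentially many helper queries. Using fewer helper queries forfeits the saving.
- **Fixed versus reactive helpers.** If the errors can react to the query history, the helper gives no saving in this range. An analysis that uses only a per-query error bound cannot prove our upper bound.

For example, take exact evaluations, a large constant $T_\varepsilon$ and $\theta=d^{-1/4}$. The helper alone needs $e^{\Omega(\sqrt d)}$ queries, and the true oracle alone needs $\Omega(d)$. Together, $\mathcal O(\sqrt d)$ true and $\mathcal O(d^{3/2})$ helper queries suffice.

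Table 1: Queries to reach expected gradient norm $\mathcal O(\varepsilon)$, up to absolute constants. The batch size $b_\varepsilon$ equals $1$ for exact evaluations. The lower bounds assume condition (5).

| Method | Range | True queries | Helper queries |
|---|---|---|---|
| No helper | any $\theta$ | $b_\varepsilon dT_\varepsilon$ | $0$ |
| Mi2P on $h$ [Chayti et al., 2026] | $\theta\lesssim1/d$ | $0$ | $dT_\varepsilon$ |
| Wider probes on $h$ (Section 4) | $\theta\lesssim1/\sqrt d$ | $0$ | $dT_\varepsilon$ |
| **Tug-of-war** (Theorem 4.1) | any $\theta$ | $b_\varepsilon d_\delta T_\varepsilon$ | $d\,d_\delta T_\varepsilon$ |
| **Lower bound** (Theorem 5.1) | (5) | $b_\varepsilon d_\delta T_\varepsilon$ | $d\,d_\delta T_\varepsilon$ to beat the first row |
| **Lower bound, reactive helper** (Theorem 5.2) | (5) | $b_\varepsilon dT_\varepsilon$ | any number allowed by (5) |

## 2 Related Work

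**Random search.** The three-point method of Bergou et al. [2020] was extended to minibatches by Boucherouite et al. [2024]. Chayti et al. [2026] simplified and sharpened it. We adopt their assumptions and their outer update, and change how the direction is chosen.

**Bounded evaluation errors.** Optimization from a single uniformly inexact oracle has been studied for convex objectives [Singer and Vondrák, 2015, Risteski and Li, 2016, Loginov et al., 2026] and for second-order stationarity [Jin et al., 2018]. These works bound the error that can be tolerated without access to $f$. The device of hiding a direction behind a threshold, which we use in Section 5, comes from this literature.

**Helpers and multiple fidelities.** Existing local speedups rely on derivative information, such as similar Hessians [Chayti and Karimireddy, 2024] or correlated gradients [Maheswaranathan et al., 2019]. Global multi-fidelity methods assume only bounded bias and use it to discard suboptimal regions [Kandasamy et al., 2016, de Montbrun and Gerchinovitz, 2023]. Their bounds involve information gains or packing numbers, which can grow exponentially in $d$. Suvorikova et al. [2026] optimize the cost of an oracle with tunable accuracy. We know of no earlier result in which closeness of values alone lowers the dimension factor for finding stationary points below the floor.

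**Lower bounds.** Our hard instance descends from the chains of Carmon et al. [2020] and Arjevani et al. [2023], and uses normalized blocks as in Peng et al. [2026]. The closest construction is that of Xia and Yuan [2026], who couple a chain to a shared workspace. They prove the bound $\Omega(dT_\varepsilon)$ for exact values when $d\gtrsim T_\varepsilon\log T_\varepsilon$, and a stochastic bound $\Omega(d/\varepsilon^4)$. The new part of our lower bounds is their dependence on the helper.

**Smoothed ranks.** Ranking against a search distribution is standard in evolution strategies [Ollivier et al., 2017]. Following a heat flow along a Brownian motion with drift is standard in Gaussian analysis [Lehec, 2013]. Our potential function combines these two devices.

## 3 Algorithmic Framework

We minimize $f(x)=\mathbb E f_\xi(x)$ over $\mathbb R^d$, starting from $x_0$ with $f(x_0)-\inf f\le F_0$. Norms are Euclidean, and $c,C$ denote positive absolute constants. All random functions are jointly measurable, and $\operatorname{sign}(0)$ is an independent fair sign.

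### 3.1 Smoothness

**Assumption 3.1** (Generalized smoothness). For all $x,y$,
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,e^{L_1\|y-x\|}\,\|y-x\|.\tag{1}$$

Ordinary smoothness is the case $L_1=0$. For a target $\varepsilon$ and a helper error $\delta$, define
$$L=L_0+L_1\varepsilon,\qquad T_\varepsilon=\Big\lceil\frac{LF_0}{\varepsilon^2}\Big\rceil,\qquad\theta=\frac{L\delta}{\varepsilon^2},\qquad d_\delta=\min\{d,\ 1+d\theta^2\}.\tag{2}$$
We assume $L,F_0>0$.

### 3.2 Oracles

A *true query* at $(x,y)$ draws a fresh $\xi$ and returns $f_\xi(x)-f_\xi(y)$. We write $M(x,y)$ for the average of $b$ true queries. A *true comparison* is its sign.

**Assumption 3.2** (Noise). One of the following holds.

- **(E)** $f_\xi=f$. Set $b_\varepsilon=1$.
- **(G)** Each $f_\xi$ is $C^1$, $\mathbb E\nabla f_\xi=\nabla f$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$. Moreover, $\mathbb E\|\nabla f_\xi(y)-\nabla f_\xi(x)\|$ is at most the right side of (1). Set $b_\varepsilon=1+\sigma^2/\varepsilon^2$.
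- **(V)** $\mathbb E(f_\xi(x)-f(x))^2\le\sigma_0^2$. Set $b_\varepsilon=1+dL^2\sigma_0^2/\varepsilon^4$.

**Assumption 3.3** (Fixed helper). The helper is a random function $h$ whose law is fixed before the run. A *helper query* at $(x,y)$ returns $h(x)-h(y)$ for an independent copy of $h$. For all $x,y$,
$$\mathbb E\big|h(x)-h(y)-(f(x)-f(y))\big|\le\delta.$$

This is Assumption 6.1 of Chayti et al. [2026], with the independence made explicit. It covers every deterministic $h$ with $\sup|h-f|\le\delta/2$, continuous or not.

### 3.3 Algorithm

With absolute constants $c_0,c_1,C_0,C_1$ fixed in the appendix, set
$$\tau=\frac{c_0\varepsilon}{L\sqrt d},\qquad\eta=\frac{c_1\varepsilon}{L},\qquad b=\lceil C_0b_\varepsilon\rceil,\qquad k=\lceil C_1(1+d\theta^2)\rceil.\tag{3}$$
An *uphill step* at $x$ is the random vector
$$S=\operatorname{sign}\big(M(x+\tau Z,\,x-\tau Z)\big)\,Z,\qquad Z\sim\mathcal N(0,I_d).$$
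It costs one true comparison.

**Algorithm 1** Tug-of-war direction at $x$

1. If $k>d$, return the normalized sum of $d$ independent uphill steps.
2. Set $n=256dk$, $\alpha=1/(16d)$, $\beta=1/\sqrt k$, $y=m=0$ and $v=4$.
3. Repeat $n$ times. Toss a coin with heads probability $k/n$.
   - *True round*, if the coin shows heads and fewer than $2k$ true rounds have occurred. Draw a fresh uphill step $S$ at $x$. Set $y\leftarrow y+\beta S$ and $v\leftarrow v-\beta^2$.
   - *Helper round*, otherwise. Draw independent $Z,A\sim\mathcal N(0,I_d)$ and set
$$m\leftarrow m-\alpha\operatorname{sign}\Big(h\big(x+\tau(y+m+\sqrt v\,Z)\big)-h(x+2\tau A)\Big)Z,\qquad v\leftarrow v-\alpha^2.$$
4. Return $m/\|m\|$.

A zero vector is normalized to an arbitrary unit vector. Since $2k\beta^2=2$ and $n\alpha^2=k/d\le1$, we always have $v\in[1,4]$.

*Tug-of-war search* is the Mi2P update along the output $s_t$ of Algorithm 1 at $x_t$:
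$$x_{t+1}=x_t-\eta\operatorname{sign}\big(M(x_t+\eta s_t,\,x_t-\eta s_t)\big)\,s_t.\tag{4}$$
The uphill steps do not depend on the helper's answers, so those for one direction can be collected in a single batch.

### 3.4 Direction bound

Suppose $k\le d$, and let $y_j,m_j,v_j$ be the state after $j$ rounds. With fresh standard Gaussians $A,W$, define the helper's centered rank and its average over the current search distribution:
$$p(z)=\mathbb E\operatorname{sign}\big(h(x+\tau z)-h(x+2\tau A)\big),\qquad B_j=\mathbb E_W\,p\big(y_j+m_j+\sqrt{v_j}\,W\big).$$
The first lemma says that a short correction keeps this rank from rising much. It assumes no relation between $h$ and $f$.

**Lemma 3.4** (Short correction). *If $64\le k\le d$, then $\mathbb EB_n\le1/4$ and $\mathbb E\|m_n\|^2\le196k$.*

**Lemma 3.5** (Direction bound). *Suppose Assumptions 3.1–3.3 hold and $\|\nabla f(x)\|\ge\varepsilon$. The output $s$ of Algorithm 1 satisfies*
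$$\Pr\Big(|\langle\nabla f(x),s\rangle|\ge\tfrac1{500}\|\nabla f(x)\|\Big)\ge\tfrac1{10}.$$
*The helper's error bound is needed only for pairs of points within distance $\varepsilon/L$ of $x$.*

Both proofs are in Appendix B. For a uniformly random direction, the corresponding correlation is of order $1/\sqrt d$.

## 4 Convergence Below the Floor

**Theorem 4.1.** *Under Assumptions 3.1–3.3, tug-of-war search with $T=\lceil CT_\varepsilon\rceil$ iterations satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le2\varepsilon.$$
*It makes $\mathcal O(d_\delta T_\varepsilon)$ true comparisons, hence $\mathcal O(b_\varepsilon d_\delta T_\varepsilon)$ true queries, and $\mathcal O(d\,d_\delta T_\varepsilon)$ helper queries.*

The proof is in Appendix C. Under (G), the rate $d\sigma^2/\varepsilon^4$ of Mi2P becomes $d_\delta\sigma^2/\varepsilon^4$.

**Where $d\theta^2$ comes from.** Let $u$ be the unit gradient. The vector $y_n$ has length about $\sqrt d$, while $\langle u,y_n\rangle\asymp\sqrt k$, so it is a poor search direction. It still raises $f$ by about $\tau\varepsilon\sqrt k$. This exceeds $\delta$ once $k\gtrsim d\theta^2$, and the helper cannot hide such a rise. Since the helper's rank has barely risen, $m_n$ must have cancelled it, that is, $\langle u,m_n\rangle\lesssim-\sqrt k$. By Lemma 3.4, $\|m_n\|\lesssim\sqrt k$. Hence $m_n$ has constant correlation with $-u$.

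**The stand-alone floor.** If $d\theta^2\le1/C_0$, a helper query meets the accuracy we require of $M$ (Lemma A.3). Running (4) with the direction in step 1 then needs no true query. This gives the floor $d^{1/4}\sqrt{L\delta}$, which standard Gaussian smoothing also attains. Theorem 4.1 gives a saving throughout the range from that floor down to a constant multiple of $\sqrt{L\delta}$.

When the helper has small *relative* error, the saving persists at every accuracy.

**Corollary 4.2.** *Let $f$ be $L$-smooth with infimum $f^\star$, and suppose $\|\nabla f\|^2\ge2(L/\kappa)(f-f^\star)$ for some $\kappa\ge1$. Assume (E), and replace $\delta$ in Assumption 3.3 by $\vartheta\max\{f(x)-f^\star,f(y)-f^\star\}$. For every integer $H\ge1$, a point with $f-f^\star\le2^{-H}F_0$ can be found with probability at least $9/10$ using*
$$\mathcal O\big(\min\{d,\ 1+d\kappa^2\vartheta^2\}\,(\kappa+\log H)\,H\big)$$
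*true comparisons and at most $\mathcal O(d)$ times as many helper comparisons.*

## 5 Lower Bounds

We now allow arbitrary randomized algorithms. They may query anywhere, and they see the real-valued answer to every query. Fix $L_1=0$, one of the regimes (E), (G), (V), and the remaining parameters. Call an algorithm *successful* if its output satisfies $\mathbb E\|\nabla f(\hat x)\|\le2\varepsilon$ on every instance obeying Assumptions 3.1–3.3.

**Theorem 5.1.** *Suppose a successful algorithm makes at most $K$ true queries and $N$ helper queries, where $T_\varepsilon\ge C$ and*
$$\min\{d\theta^2,\ d/T_\varepsilon\}\ge C\log\big(T_\varepsilon(K+N+2)\big).\tag{5}$$
*Then:*

*(a) $K\ge c\,b_\varepsilon d_\delta T_\varepsilon$. This holds even if the helper is promised to be deterministic.*

*(b) Either $K\ge c\,b_\varepsilon dT_\varepsilon$ or $N\ge c\,d\,d_\delta T_\varepsilon$.*

Under (5), this determines the feasible budgets up to constants. Every feasible pair $(K,N)$ dominates a constant multiple of one of
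$$(b_\varepsilon dT_\varepsilon,\ 0)\qquad\text{and}\qquad(b_\varepsilon d_\delta T_\varepsilon,\ d\,d_\delta T_\varepsilon).$$
Theorem 4.1 attains the second pair, and always using step 1 of Algorithm 1 attains the first.

A *reactive helper* may answer a query $(x,y)$ with any number within $\delta$ of $f(x)-f(y)$, chosen with knowledge of all earlier queries and answers.

**Theorem 5.2.** *If $T_\varepsilon\ge C$ and (5) holds, an algorithm that succeeds against every reactive helper needs $K\ge c\,b_\varepsilon dT_\varepsilon$ true queries.*

Both proofs are in Appendix D.

**Why the helper must be fixed.** A reactive helper can report the best prediction of $f$ from the true queries made so far. That prediction is accurate at every point the algorithm can find, and it carries no new information. A fixed helper cannot do this, because it does not know which random probes will be used.

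## 6 Limitations

The method needs bounds on the smoothness, the noise and $\delta$. Our constants are very large, and we report no experiments. The upper bound holds in every dimension, but the lower bounds require $d$ to exceed $T_\varepsilon$ by a logarithmic factor. They also leave open the window in which $d\theta^2$ is at most logarithmic. In the stochastic regimes they concern fresh samples and do not cover sample reuse.

## 7 Conclusion

A helper that is only close in value remains useful well below its accuracy floor. It replaces $d$ by $d_\delta$ in the number of expensive queries, and under (5) no algorithm gets more from it. The corresponding trade-offs for general convex objectives and under higher-order smoothness remain open.

## A Preliminaries

Below, $Z,W,W',A$ are independent standard Gaussian vectors. We use three standard facts.

- If $\psi$ is $\ell$-Lipschitz, then $\Pr(\psi(Z)-\mathbb E\psi(Z)>\ell t)\le e^{-t^2/2}$ for $t\ge0$ [Boucheron et al., 2013, Theorem 5.6].
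- If $v$ is uniform on $\mathbb S^{n-1}$ and $\|e\|\le1$, then $\Pr(\langle v,e\rangle>t)\le e^{-nt^2/2}$ for $t\ge0$ [Ball, 1997, Lemma 2.2].
- Every $\varphi$ in Gaussian $L^2$ has an orthogonal Hermite expansion $\sum_{l\ge0}\varphi_l$. Its odd part $\varphi_{\rm odd}(z)=(\varphi(z)-\varphi(-z))/2$ is the sum over odd $l$, and $\|\varphi_1\|_2=\|\mathbb E[Z\varphi(Z)]\|$. For $\rho\in[0,1]$, the function $U_\rho\varphi(z)=\mathbb E\varphi(\rho z+\sqrt{1-\rho^2}\,W)$ equals $\sum_l\rho^l\varphi_l$ [O'Donnell, 2014, Chapter 11].

**Lemma A.1** (Signed Gaussian steps). *Let $S=\iota Z$, where $\iota\in\{\pm1\}$ and $\mathbb E[\iota\mid Z]=e(Z)$. Let $|\varphi|\le1$ and $\gamma=\|\mathbb E[Z\varphi(Z)]\|$. Then $S$ has density at most $2$ with respect to $\mathcal N(0,I_d)$, and*
$$\mathbb E\,U_\rho\varphi(S)-\mathbb E\varphi(Z)\le\rho\gamma+\rho^3.$$
*If $e=-\varphi$, the left side is at most $-\rho\gamma^2$, and $\|\mathbb ES\|=\gamma$.*

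*Proof.* The density at $z$ is $\frac{1+e(z)}2+\frac{1-e(-z)}2=1+e_{\rm odd}(z)\le2$. The left side therefore equals $\langle e_{\rm odd},\sum_{l\text{ odd}}\rho^l\varphi_l\rangle$. By Cauchy–Schwarz, the term $l=1$ contributes at most $\rho\gamma$ and the remaining terms together at most $\rho^3$. If $e=-\varphi$, the inner product is $-\sum_{l\text{ odd}}\rho^l\|\varphi_l\|_2^2\le-\rho\gamma^2$, and $\mathbb ES=-\mathbb E[Z\varphi(Z)]$. □

The next lemma is a case of the Maurey–Pisier inequality [Pisier, 1986].

**Lemma A.2** (Odd functions). *If $R$ is odd and $C^1$, then $\mathbb E|R(Z)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla R(Z)\|$.*

*Proof.* Put $Z_t=Z\cos t+W\sin t$. For each $t$, the vector $Z_t$ and its derivative $Z_t'$ are independent standard Gaussians. Take absolute values and expectations in $-2R(Z)=\int_0^\pi\langle\nabla R(Z_t),Z_t'\rangle\,dt$. □

Fix $x$ and write $g=\nabla f(x)$, $G=\max\{\|g\|,\varepsilon\}$ and $\omega(t)=te^t$. Since $L_0+L_1\|g\|\le LG/\varepsilon$ and $L_1\le L/\varepsilon$, (1) gives
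$$\|\nabla f(x+w)-g\|\le G\,\omega(L\|w\|/\varepsilon).\tag{6}$$
Under (G), the same bound holds for $\mathbb E\|\nabla f_\xi(x+w)-\nabla f_\xi(x)\|$.

Set $c_0=10^{-5}$, $\mu=1/5000$ and $c_1=\mu/48$. Choose $C_0$ so that $2/(c_0\sqrt{C_0})\le1/8$ and $2/(c_1\sqrt{C_0})\le\mu/16$.

**Lemma A.3** (True comparisons). *Let $D(w)=M(x+w,x-w)-2\langle g,w\rangle$. Then $\mathbb E|D(\tau Z)|\le\tau G/4$, and $\mathbb E|D(\eta s)|\le\mu\eta G/8$ for every unit vector $s$.*

*Proof.* For a $C^1$ function $\psi$, define the odd function
$$R_\psi(w)=\psi(x+w)-\psi(x-w)-2\langle\nabla\psi(x),w\rangle.$$
Take $\psi=f$ under (E) and (V), and $\psi=f_\xi$ under (G). By (6), $\mathbb E\|\nabla R_\psi(w)\|\le2G\omega(L\|w\|/\varepsilon)$. Integrating along a segment gives
$$\mathbb E|R_\psi(\eta s)|\le3c_1\eta G=\mu\eta G/16.$$

Put $\lambda=c_0\|Z\|/\sqrt d$. Then $\mathbb E\lambda^2=c_0^2$ and $2\lambda\le c_0(1+\|Z\|^2/d)$, so Jensen's inequality gives $\mathbb Ee^{2\lambda}\le e^{c_0}(1-2c_0)^{-1/2}\le4$. By Cauchy–Schwarz, $\mathbb E\omega(\lambda)\le2c_0$. Lemma A.2 now yields
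$$\mathbb E|R_\psi(\tau Z)|\le6c_0\tau G\le\tau G/8.$$

Under (E), $D=R_f$. Under (V),
$$\mathbb E|D(w)-R_f(w)|\le\frac{2\sigma_0}{\sqrt b}\le\frac{2\varepsilon^2}{L\sqrt{C_0d}}\le\min\Big\{\frac{\tau\varepsilon}8,\frac{\mu\eta\varepsilon}{16}\Big\}.$$
Under (G), $D(w)$ is the minibatch average of $R_{f_\xi}(w)$ plus $2\langle\bar g-g,w\rangle$, where $\bar g$ is the minibatch gradient at $x$. We have $\mathbb E\|\bar g-g\|^2\le\varepsilon^2/C_0$. The last term thus has expected absolute value at most $2\tau\varepsilon/\sqrt{C_0}\le\tau\varepsilon/8$ for $w=\tau Z$, and at most $2\eta\varepsilon/\sqrt{C_0}\le\mu\eta\varepsilon/16$ for $w=\eta s$. Adding the bounds proves the lemma. □

For real numbers $M$ and $a$,
$$\operatorname{sign}(M)\,a\ge|a|-2|M-a|.\tag{7}$$
Suppose $\|g\|\ge\varepsilon$ and put $u=g/\|g\|$. Applying (7) with $a=2\tau\langle g,Z\rangle$ shows that an uphill step satisfies
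$$\mathbb E\langle u,S\rangle\ge\sqrt{2/\pi}-\tfrac14\ge\tfrac12.\tag{8}$$

## B Direction Bound: Proofs

### B.1 Proof of Lemma 3.4

Exchanging $W$ and $A$ shows that $B_0=\mathbb Ep(2W)=0$. Condition on the history $\mathcal F_j$ of the first $j$ rounds, and put
$$\varphi(z)=p(y_j+m_j+\sqrt{v_j}\,z),\qquad\gamma_j=\|\mathbb E_Z[Z\varphi(Z)]\|.$$
The next round adds $aS$ to $y+m$ and subtracts $a^2$ from $v$, where $a\in\{\alpha,\beta\}$ and $S$ is a signed Gaussian. Consequently
$$B_j=\mathbb E_Z\varphi(Z),\qquad B_{j+1}=U_\rho\varphi(S),\qquad\rho=a/\sqrt{v_j}\in[a/2,a].$$

A true round has conditional probability at most $k/n$. A helper round has conditional probability at least $1/2$, and in a helper round $e=-\varphi$. Lemma A.1 and $n\alpha=16k$ give
$$\begin{aligned}
\mathbb E[B_{j+1}-B_j\mid\mathcal F_j]&\le\frac kn(\beta\gamma_j+\beta^3)-\frac\alpha4\gamma_j^2\\
&=\frac1n\Big(\sqrt k\,\gamma_j+\frac1{\sqrt k}-4k\gamma_j^2\Big)\le\frac1n\Big(\frac14-2k\gamma_j^2\Big).
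\end{aligned}$$
The last step uses $t-2t^2\le1/8$ and $k\ge64$. Summing over $j$ gives $\mathbb EB_n\le1/4$. Since $B_n\ge-1$, it also gives
$$\frac1n\sum_{j<n}\mathbb E\gamma_j^2\le\frac5{8k}.$$

The increment $m_{j+1}-m_j$ has conditional mean of norm at most $\alpha\gamma_j$ and conditional second moment at most $\alpha^2d$. Splitting $m_n$ into a martingale and the sum of conditional means, we obtain
$$\sqrt{\mathbb E\|m_n\|^2}\le\alpha\sqrt{nd}+\alpha\sum_{j<n}\sqrt{\mathbb E\gamma_j^2}\le\sqrt k+16k\sqrt{\frac5{8k}}\le14\sqrt k.\qquad\square$$

### B.2 Proof of Lemma 3.5

*The case $k>d$.* Let $Y$ be the sum of the $d$ uphill steps. Each has $\mathbb E\|S\|^2=d$ and $\|\mathbb ES\|\le1$, so $\mathbb E\|Y\|^2\le2d^2$. By (8) and Cauchy–Schwarz,
$$d/2\le\mathbb E\big[\|Y\|\,|\langle u,s\rangle|\big]\le\sqrt2\,d\,\sqrt{\mathbb E\langle u,s\rangle^2}.$$
Hence $\Pr(|\langle u,s\rangle|\ge1/500)\ge1/8-500^{-2}\ge1/10$.

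*The case $k\le d$.* Define $q$ by
$$f(x+\tau z)=f(x)+\tau\|g\|\big(\langle u,z\rangle+q(z)\big).$$
By (6), $q$ is $\ell$-Lipschitz on the ball $\mathcal B=\{\|z\|\le70\sqrt d\}$, where $\ell=\omega(70c_0)\le1/1152$. Let $\bar q$ be $q$ composed with the projection onto $\mathcal B$. Let $J$ be the number of true rounds, and put
$$X=y_n+m_n+\sqrt{v_n}\,W,\qquad X'=y_n+\sqrt{v_n}\,W+\alpha\sqrt{n-J}\,W'.$$
Take $W,W',A$ and a copy of $h$ independent of the run. We consider five events.

1. **The helper sees no rise:** $h(x+\tau X)\le h(x+2\tau A)$. By Lemma 3.4, this has probability at least $(1-\mathbb EB_n)/2\ge3/8$.

2. **The helper is accurate:** if $X,2A\in\mathcal B$, its error on the pair in event 1 is at most $16\delta$. By Markov's inequality, this fails with probability at most $1/16$. Only points within $70c_0\varepsilon/L\le\varepsilon/L$ of $x$ are involved.

3. **The correction is short:** $\|m_n\|\le56\sqrt k$ and $\|X-X'\|\le64\sqrt k$. By Lemma 3.4, the identity $\alpha^2nd=k$ and Markov's inequality, this fails with probability at most $1/16+1/64$.

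4. **The nonlinear part is small:** $\|X'\|,\|2A\|\le6\sqrt d$ and $|\bar q(X')-\bar q(2A)|\le8\ell\sqrt k$.

   To bound its failure probability, condition on the coins, which determine $J$ and $v_n$. The $J\le2k$ uphill steps are independent, and each has density at most $2$ with respect to the standard Gaussian. If they were standard Gaussians, $X'$ would have law $\mathcal N(0,4I_d)$. Thus $\Pr(X'\in E)\le4^k\Pr(2A\in E)$ for every Borel set $E$.

   By Gaussian concentration, outside an event of probability $3e^{-2k}$ we have $\|2A\|\le2\sqrt d+4\sqrt k\le6\sqrt d$ and $|\bar q(2A)-\mathbb E\bar q(2A)|\le4\ell\sqrt k$. So event 4 fails with probability at most $3(4^k+1)e^{-2k}$.

5. **The true steps rise:** $\langle u,y_n+\sqrt{v_n}\,W-2A\rangle\ge\sqrt k/4$.

   We have $J\ge3k/4$ except with probability $16/k$. Given such coins, the inner product has mean at least $3\sqrt k/8$ by (8), and variance at most $J/k+v_n+4\le8$. By Chebyshev's inequality, event 5 fails with probability at most $528/k$.

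Take $C_1=(256/c_0)^2$. Since $k\ge C_1$, all five events hold together with probability at least $1/5$. On their intersection, $X,X',2A\in\mathcal B$. Events 1 and 2 give
$$\langle u,X-2A\rangle+q(X)-q(2A)\le\frac{16\delta}{\tau\varepsilon}=\frac{16\theta\sqrt d}{c_0}\le\frac{\sqrt k}{16}.$$
Events 3 and 4 give $|q(X)-q(2A)|\le72\ell\sqrt k\le\sqrt k/16$. With event 5,
$$\langle u,m_n\rangle\le\frac{\sqrt k}{16}+\frac{\sqrt k}{16}-\frac{\sqrt k}4=-\frac{\sqrt k}8.$$
Since $\|m_n\|\le56\sqrt k$, we conclude that $\langle u,s\rangle\le-1/448$. □

## C Convergence: Proofs

### C.1 Proof of Theorem 4.1

Condition on $x_t$, and let $g,G$ refer to this point. Lemma 3.5 gives $\mathbb E|\langle g,s_t\rangle|\ge\mu(G-\varepsilon)$; the inequality is trivial when $\|g\|<\varepsilon$. By (7) and Lemma A.3,
$$\mathbb E\langle g,x_{t+1}-x_t\rangle\le-\mu\eta(G-\varepsilon)+\mu\eta G/8.$$
By (6), the Taylor remainder of the step is at most $\omega(c_1)\eta G\le\mu\eta G/8$. Therefore
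$$\mathbb E[f(x_{t+1})\mid x_t]\le f(x_t)-\mu\eta\big(\tfrac34G-\varepsilon\big).$$
Telescoping yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\frac43\Big(\varepsilon+\frac{F_0}{\mu\eta T}\Big),$$
which is at most $2\varepsilon$ for $T\ge2T_\varepsilon/(\mu c_1)$. Each iteration makes at most $2\min\{k,d\}+1$ true comparisons and $256d\min\{k,d\}$ helper queries. Finally, $\min\{k,d\}=\mathcal O(d_\delta)$. □

### C.2 Proof of Corollary 4.2

Replace (4) by the best of $x_t$ and $x_t\pm\eta s_t$, so that $f$ never increases. Run $H$ phases, with $\Delta=F_0,F_0/2,\dots$. In each phase use $\varepsilon^2=L\Delta/\kappa$ and $\delta=3\vartheta\Delta$, so that $\theta=3\kappa\vartheta$.

Suppose $\Delta/2<f(x_t)-f^\star\le\Delta$. Then $\varepsilon\le\|\nabla f(x_t)\|\le\sqrt{2L\Delta}$. Within distance $\varepsilon/L$ of $x_t$, smoothness gives $f-f^\star\le(1+\sqrt2+1/2)\Delta\le3\Delta$. Lemma 3.5 therefore applies. With conditional probability at least $1/10$, the step lowers $f$ by at least
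$$\eta\varepsilon/500-L\eta^2/2\ge c\Delta/\kappa.$$
By a binomial tail bound, $\mathcal O(\kappa+\log H)$ iterations bring the gap to at most $\Delta/2$, except with probability $1/(10H)$. A union bound over the phases completes the proof. □

## D Proofs of Theorems 5.1 and 5.2

Notation introduced in this appendix is local to it.

### D.1 The hard function

In any dimension, let $\phi(w)=w/\sqrt{1+\|w\|^2}$. This map is $1$-Lipschitz and satisfies $\|\phi\|<1$. The Hessian of $\langle u,\phi\rangle$ has norm at most $6\|u\|$.

**Lemma D.1** (Alignment). *Let $a(w)=\langle u,\phi(w)\rangle$ with $0.9\le\|u\|\le1.1$. If $t\ge10^4$ and $\|w-t\nabla a(w)\|\le1$, then $a(w)\ge0.85$.*

*Proof.* Put $R=\sqrt{1+\|w\|^2}$, so that $\nabla a=(u-a\phi)/R$. Taking the inner product of $w-t\nabla a$ with $\phi$ gives
$$R-1/R-1\le ta/R^3.\tag{9}$$
If $R\ge2$, the left side is at least $R/4$, so $R^4\le4.4t$. Hence $R^2\le2.1\sqrt t$ in all cases. It follows that $\|u-a\phi\|\le2R^2/t\le0.05$, and so $|a|\,\|\phi\|\ge0.85$. Since $|a|\le1.1\|\phi\|$, we get $\|\phi\|^2>3/4$, that is, $R>2$. Now (9) forces $a>0$. □

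Fix nondecreasing $C^\infty$ functions $\chi,\psi,\Lambda$ with the following properties:

- $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[3/4,\infty)$;
- $\psi=0$ on $(-\infty,1/3]$ and $\psi=1$ on $[1/2,\infty)$;
- $\Lambda=0$ on $(-\infty,1/4]$ and $\Lambda'\ge1$ on $[1/3,1]$.

For a chain length $r$, let $d_1=\lfloor d/(2r)\rfloor$ and $d_0=d-rd_1\ge d/2$. Write $x=(w,z_1,\dots,z_r)$ with $w\in\mathbb R^{d_0}$ and $z_i\in\mathbb R^{d_1}$. The *keys* are vectors $u_i\in\mathbb R^{d_0}$ and unit vectors $v_i\in\mathbb R^{d_1}$. They are *valid* if $0.9\le\|u_i\|\le1.1$ for all $i$. With $y_0=1$, define
$$a_i=\langle u_i,\phi(w)\rangle,\qquad y_i=\langle v_i,\phi(z_i)\rangle,\qquad\Gamma_i=\chi(y_{i-1})\prod_{j=i}^r\big(1-\psi(y_j)\big),$$
$$F(x)=\tfrac12\|x\|^2-A_1\underbrace{\sum_{i=1}^r\Gamma_i\big(a_i+\chi(a_i)(1+y_i)\big)}_{\mathcal H(a,y)}-A_2\sum_{i=1}^r\Lambda(y_i).\tag{10}$$
Here $A_1=10^4$, and $A_2$ is chosen below. Aligning $w$ with $u_i$ exposes $v_i$, and aligning $z_i$ with $v_i$ exposes $u_{i+1}$.

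**Lemma D.2.** *There are absolute constants $A_2$ and $\ell\ge1$ such that, for valid keys, $F$ is $\ell$-smooth, $F(0)-\inf F\le\ell r$, and $\|\nabla F(x)\|>1$ whenever $y_r\le1/4$.*

*Proof. Smoothness and gap.* The $i$th term of $\mathcal H$ vanishes with all its derivatives unless $y_{i-1}>1/2$ and $y_j<1/2$ for all $j\ge i$. At any point, at most one index $i$ meets this condition.

The product in $\Gamma_i$ has gradient and Hessian bounded independently of $r$. To see this, note that $\psi'^2\le C\psi$, because $\psi\ge0$ has bounded second derivative. With $\psi_j=\psi(y_j)$, the squared norm of the gradient is therefore at most
$$C\sum_j\psi_j\prod_{l\ne j}(1-\psi_l)\le C,$$
since the sum is the probability that exactly one of several independent events occurs. The squared Frobenius norm of the off-diagonal Hessian is bounded in the same way, using the probability that exactly two occur. The diagonal entries are at most $\sup|\psi''|$ in absolute value.

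Thus the gradient and Hessian of $\mathcal H$ have norm at most an absolute constant $C_*$ on the relevant range. Set $A_2=A_1(1+C_*)$. At each point at most one $a_i$ contributes to these derivatives, and $a_i,y_1,\dots,y_r$ depend on disjoint blocks of $x$. The chain rule now bounds $\|\nabla^2F\|$ by an absolute constant. Also, $F(0)=0$ and $F\ge-4A_1-A_2\Lambda(1)r$.

*Stationary points.* Suppose $\|\nabla F(x)\|\le1$ and $y_r\le1/4$. We have
$$\nabla_{z_j}F=z_j-t_j\nabla y_j,\qquad t_j=A_1\partial_{y_j}\mathcal H+A_2\Lambda'(y_j).$$
If $y_j\in[1/3,3/4]$, then $t_j\ge A_1$, and Lemma D.1 gives the contradiction $y_j\ge0.85$. Every $y_j$ thus lies outside this interval.

Let $i-1$ be the last index in $\{0,\dots,r\}$ with $y_{i-1}>3/4$. Then $i\le r$ and $y_i<1/3$. Near $x$ we have $\Gamma_i=1$, and all other $\Gamma_j$ vanish. Hence
$$\nabla_wF=w-A_1\big(1+\chi'(a_i)(1+y_i)\big)\nabla a_i,$$
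and Lemma D.1 gives $a_i\ge0.85$. But then $t_i\ge A_1\chi(a_i)=A_1$, and the same lemma gives $y_i\ge0.85$. This is a contradiction. □

### D.2 Scaling and oracles

Set $r=\lfloor LF_0/(16\ell^2\varepsilon^2)\rfloor\asymp T_\varepsilon$ and
$$f(x)=\frac{16\ell\varepsilon^2}{L}\,F\Big(\frac{L(x-x_0)}{4\ell\varepsilon}\Big).$$
For valid keys, $f$ is $L$-smooth and has gap at most $F_0$. At corresponding points, $\nabla f=4\varepsilon\nabla F$. We work in the units of $F$, where the error parameters become
$$\bar\delta=\frac{\theta}{16\ell},\qquad\bar\sigma=\frac{\sigma}{4\varepsilon},\qquad\bar\sigma_0=\frac{L\sigma_0}{16\ell\varepsilon^2}.$$

Let $\zeta$ be a smooth centered Gaussian field with covariance $e^{-\|x-x'\|^2}$. Its increments satisfy
$$\min\{1,\|x-x'\|^2\}\le\operatorname{Var}\big(\zeta(x)-\zeta(x')\big)\le2.$$
The sample functions are:

- $F$ under (E);
- $F+\langle\xi,\cdot\rangle$ with $\xi\sim\mathcal N(0,\bar\sigma^2I/d)$ under (G);
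- $F+\bar\sigma_0\zeta$ under (V).

These satisfy Assumption 3.2. We use three helpers, each with a threshold $\rho$.

- *Thresholded helper.* Let $\rho=\min\{1/2,\bar\delta/(2A_1)\}$, and obtain $h$ from (10) by replacing each $a_i$ with $a_i\mathbf 1\{|a_i|>\rho\}$. At most one $\Gamma_i$ is nonzero, so $|h-F|\le A_1\rho\le\bar\delta/2$.
- *Noisy helper.* Let $\rho=1/2$ and $h=F+\bar\delta\zeta/\sqrt2$.
- *Reactive helper.* Let $\rho=1/2$. Its answers are defined in Section D.3.

Let $F_i$ be (10) with $a_j=y_j=0$ for all $j\ge i$, and let $\Phi_i(x)=-A_1\chi(y_{i-1})\phi(w)$. Both depend only on keys with index below $i$, and
$$\|\Phi_i(x)-\Phi_i(x')\|\le C\min\{1,\|x-x'\|\}.\tag{11}$$
Call $x$ *$i$-good* if $|a_i|\le\rho$ and $y_j\le1/4$ for all $j\ge i$. At such a point,
$$F(x)=F_i(x)+\langle u_i,\Phi_i(x)\rangle,\tag{12}$$
and the thresholded helper equals $F_i(x)$.

### D.3 An idealized run

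Draw all keys independently, with $u_i\sim\mathcal N(0,I/d_0)$ and $v_i$ uniform on the sphere. Truncate the algorithm at its budgets, so that it is defined for arbitrary answers.

The *idealized run* proceeds in stages $i=1,2,\dots$. For a query $(x,x')$ in stage $i$, put $q=\Phi_i(x)-\Phi_i(x')$. The answer is $F_i(x)-F_i(x')$ plus the following term:

- for a true query or a query to the noisy helper, $\langle u_i,q\rangle$ plus the Gaussian noise of that oracle;
- for the thresholded helper, zero;
- for the reactive helper, $\langle\hat u,q\rangle$, where $\hat u$ is the conditional mean of $u_i$ given the earlier keys and the transcript.

The actual reactive helper computes this last answer from the actual transcript. It gives that answer if it lies within $\bar\delta$ of $F(x)-F(x')$, and gives the exact difference otherwise. It is therefore always admissible.

By (11), the noise in the first kind of answer has variance at least $\nu^2\|q\|^2/d_0$. For true queries we may take $\nu^2=0$, $c\bar\sigma^2$ and $cd\bar\sigma_0^2$ in the three regimes. For the noisy helper we may take $\nu^2=cd\bar\delta^2$. Assign such a query the *weight* $1/(1+\nu^2)$, and assign weight zero to all other queries. A true query then has weight at most $C/b_\varepsilon$, and a query to the noisy helper has weight at most $C/(d\theta^2)$.

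Put $V=\rho^2d_0/16$, which is at least $2$ by (5). A stage ends as soon as its total weight reaches $V/2$. Each stage thus has weight at most $V$.

**Lemma D.3** (Little is learned within a stage). *Fix $i$ and $t$. Condition on the algorithm's seed, the keys with index below $i$, and the idealized answers up to time $t$ or the end of stage $i$, whichever comes first. Then the $v_j$ with $j\ge i$ remain uniform, and $u_i\sim\mathcal N(\hat u,\Sigma)$ with $\Sigma\preceq I/d_0$. Moreover, unconditionally,*
$$\Pr(\|\hat u\|>\rho/2)\le e^{-\rho^2d_0/32}.$$

*Proof.* These answers do not involve $v_j$ for $j\ge i$. They involve $u_i$ only through adaptively chosen linear measurements with independent Gaussian noise of known variance. This proves the claims about the conditional law.

A measurement along $q$ with noise variance $s^2$ adds to $\hat u$ a conditionally standard Gaussian multiple of
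$$e=\frac{\Sigma q}{\sqrt{q^\top\Sigma q+s^2}},$$
and subtracts $ee^\top$ from $\Sigma$. We set $e=0$ if the denominator vanishes. Since $\Sigma\preceq I/d_0$ and $s^2\ge\nu^2\|q\|^2/d_0$,
$$\|e\|^2\le\frac1{d_0}\cdot\frac{q^\top\Sigma q}{q^\top\Sigma q+s^2}\le\frac1{d_0(1+\nu^2)}.$$
Thus $Q=\sum ee^\top$ satisfies $Q\preceq I/d_0$ and $\operatorname{tr}Q\le V/d_0$.

We apply the method of mixtures, as in Abbasi-Yadkori et al. [2011]. For every fixed vector $\lambda$, iterated conditioning gives $\mathbb E\exp(\langle\lambda,\hat u\rangle-\lambda^\top Q\lambda/2)=1$. Averaging over $\lambda\sim\mathcal N(0,d_0I)$ yields
$$\mathbb E\Big[\det(I+d_0Q)^{-1/2}\exp\Big(\tfrac{d_0}2\,\hat u^\top(I+d_0Q)^{-1}\hat u\Big)\Big]=1.$$
The determinant is at most $e^V$, and $(I+d_0Q)^{-1}\succeq I/2$. Hence $\mathbb Ee^{d_0\|\hat u\|^2/4}\le e^{V/2}$. Markov's inequality completes the proof. □

### D.4 Completing the proofs

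Suppose the total weight of $K$ true and $N$ helper queries is less than $rV/2$. Then the idealized run never finishes stage $r$. Treat its output as one more query point.

Consider a point queried in stage $i$. By Lemma D.3, conditionally on the past,
$$\Pr\big(|\langle u_i-\hat u,\phi(w)\rangle|>\rho/2\big)\le2e^{-\rho^2d_0/8},\qquad\Pr(y_j>1/4)\le e^{-d_1/32}\quad(j\ge i).$$
For a query to the reactive helper, (11) also gives
$$\Pr\big(|\langle u_i-\hat u,q\rangle|>\bar\delta\big)\le2e^{-cd\theta^2}.$$
The keys are invalid with probability at most $2re^{-cd}$.

Combine these bounds with the bound on $\|\hat u\|$, and sum over stages and query indices. Except with probability
$$Cr^2(K+N+1)\exp\big(-c\min\{d\theta^2,d/r\}\big),$$
the keys are valid, every queried point is good for its stage, and every idealized reactive answer is admissible. By (5), this probability is at most $1/4$.

Couple the actual and idealized runs through the same keys, seed and noise. On the event just described, (12) and induction over the queries show that the two runs coincide. The output then has $y_r\le1/4$, so $\|\nabla f(\hat x)\|>4\varepsilon$ by Lemma D.2. Averaging over the keys gives one valid instance with $\mathbb E\|\nabla f(\hat x)\|\ge3\varepsilon$. The algorithm is therefore not successful.

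A successful algorithm must thus have total weight at least $rV/2\ge c\rho^2dT_\varepsilon$. The three helpers give, in order,
$$\frac K{b_\varepsilon}\ge c\,d\min\{1,\theta^2\}\,T_\varepsilon,\qquad\frac K{b_\varepsilon}+\frac N{d\theta^2}\ge c\,dT_\varepsilon,\qquad\frac K{b_\varepsilon}\ge c\,dT_\varepsilon.$$
Under (5), $d\min\{1,\theta^2\}\ge d_\delta/2$. The three inequalities therefore prove Theorem 5.1(a), Theorem 5.1(b) and Theorem 5.2. □
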